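Claude

*Autonomous unpublished manuscript*

*Research Note*

# Polynomial solvability of cost-based abduction with few disjoint odd-cycles

## Abstract

Santos and Santos showed that cost-based abduction is solvable in polynomial time when its AND/OR graph has no odd-cycle. We prove that it remains so when the number of node-disjoint odd-cycles is at most any fixed $k$, with no restriction on fan-in. For $n$ nodes and $k\ge2$, the running time is $n^{O(k\log k)}$ times a fixed polynomial in the input length. The same bound holds for graphs of odd width at most $k$, a tree-decomposition parameter which also covers bounded treewidth. For unrestricted fan-in, an exponent $o(k)$ would contradict the Exponential Time Hypothesis.

## 1. Introduction

Cost-based abduction asks for a cheapest proof of some evidence in a weighted AND/OR directed acyclic graph, or WAODAG. The problem is NP-hard [4]. Santos and Santos [19] call an undirected cycle *odd* if it passes from parent to parent through an odd number of OR-nodes. Their main theorem states that the constraint matrix of a binary WAODAG is totally unimodular if and only if there is no odd-cycle. The "if" half gives a polynomial algorithm. The "only if" half is false, as we will see on five nodes.

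Later work allows odd cycles, chiefly when each constraint has two variables. Fiorini, Joret, Weltge and Yuditsky [11] used graph minor theory to solve weighted stable set, and hence vertex cover, in polynomial time when there are at most $k$ disjoint odd cycles, for fixed $k$. The case $k=1$ is from [1]. Their result has been extended to tree decompositions [5] and, under bounded subdeterminants, to a few longer rows [16] and to Boolean constraints on two variables [10]. Clauses of three literals are left open in [10]. Other tractable cases are monotone circuits of bounded treewidth [21] and stable set on a fixed surface with few disjoint odd faces [12].

We prove that a bounded number of disjoint odd-cycles suffices for every WAODAG. There may be any number of OR-nodes, each with any number of parents, and the subdeterminants need not be bounded. We then extend the result to the tree decompositions of [5]. The resulting polynomial classes contain that of [19], the WAODAGs of bounded treewidth, and the vertex cover classes of [5,11]. The main step is a structure theorem: after $O(k\log k)$ nodes are removed, the problem reduces to a matching problem or to a problem with two variables per term, together with subproblems having at most $k/2$ disjoint odd-cycles. We use neither the grid theorem nor the graph minor structure theorem.

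## 2. Solvability

We use the model of [19], but allow costs of either sign and nodes clamped to either value.

**Definition 2.1.** A WAODAG $W$ consists of a directed acyclic graph $G=(V,E)$, costs $c:V\to\mathbb Q$, a label AND or OR for each node, and sets $V_0,V_1\subseteq V$ of *clamped* nodes. Let $D_q$ be the set of parents of $q$. An *explanation* is a map $e:V\to\{0,1\}$ which is 0 on $V_0$, is 1 on $V_1$, and satisfies the *constraints*

$$e(q)\le e(p)\qquad\text{for each AND-node } q \text{ and each } p\in D_q,\tag{1}$$

$$e(q)\le\sum_{p\in D_q}e(p)\qquad\text{for each OR-node } q.\tag{2}$$

To *solve* $W$ is to find an explanation minimizing $\sum_q c(q)e(q)$, or to report that none exists.

The evidence lies in $V_1$, and hypotheses are AND-nodes without parents. A constraint holds exactly when it has a *witness*: either $q$ with value 0, or a node on its right-hand side with value 1.

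**Notation.** We assume $n=|V|\ge2$ and write $\|W\|$ for the input length. Paths, cycles and components ignore edge directions. Cycles are simple, and "disjoint" means node-disjoint. $N(X)$ is the set of nodes outside $X$ with a neighbor in $X$, and $X+v=X\cup\{v\}$.

**Definition 2.2.** The end at $q$ of an edge $(p,q)$ is a *choice end* if $q$ is an OR-node. All other ends of edges are *plain*. A node is *completed* on a path or cycle if two edges of that path or cycle have choice ends at it. The path or cycle is *odd* if it has an odd number of completed nodes. The largest number of disjoint odd-cycles is $\nu(G)$.

Thus $W$ is parity-balanced in the sense of [19] when $\nu(G)=0$. Write (1) and (2) as $Ax\le0$. We need the following case of a theorem of Conforti and Cornuéjols [6].

**Lemma 2.3.** *Let $A$ be a $0,\pm1$ matrix with exactly one $+1$ in each row. Suppose that in every submatrix with two nonzeros per row and per column, the entries sum to a multiple of 4. Then $\{x: Ax\le0,\ 0\le x\le1\}$ has only integral vertices.*

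**Proposition 2.4.** *If $\nu(G)=0$, the linear relaxation of $W$ has only integral vertices.*

**Proof.** A submatrix as in Lemma 2.3 splits into cyclic blocks. A row with entries $+1,-1$ represents an edge of $G$. A row with entries $-1,-1$ represents a path through its OR-node, whose own column is absent. Each block therefore gives a cycle of $G$, and its entries sum to $-2$ times the number of completed nodes. So Lemma 2.3 applies, and the clamps select a face. □

Total unimodularity does not imply parity-balance. Take hypotheses *sprinkler* and *rain*, and OR-nodes *grass-wet* and *path-wet*, each having both hypotheses as parents. Add an AND-node *snails* with parents *grass-wet* and *rain*. With columns in the order *snails*, *grass-wet*, *path-wet*, *sprinkler*, *rain*,

$$A=\begin{bmatrix}0&1&0&-1&-1\\0&0&1&-1&-1\\1&-1&0&0&0\\1&0&0&0&-1\end{bmatrix}.$$

Given a set of columns containing both hypotheses, give *sprinkler* the sign $-$ and the others the sign $+$. In any other set, give all columns the sign $+$. The signed sum always has entries in $\{0,\pm1\}$, so $A$ is totally unimodular by the criterion quoted in [19, Lemma 2.8]. Yet the cycle *sprinkler*, *path-wet*, *rain*, *snails*, *grass-wet* is odd. This refutes the "only if" half of [19, Theorem 2.9].

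On the other hand, $\nu(G)=1$ already permits large subdeterminants. Take hypotheses $p,q_0$ and OR-nodes $q_1,\dots,q_t$ with $D_{q_i}=\{q_{i-1},p\}$. Every cycle contains $p$, but the columns $p,q_1,\dots,q_{t-1}$ have determinant $\pm t$. Nor can we simply branch on a few nodes meeting all odd-cycles. Vertex cover is the special case with one evidence OR-node per edge, and there are graphs without two disjoint odd cycles in which arbitrarily many nodes are needed to meet them all [18].

We will branch for a different purpose, using the following operation.

**Lemma 2.5.** *For $Y\subseteq V$, solving $W$ reduces to solving at most $n^{|Y|}$ WAODAGs on spanning subgraphs of $G-Y$. Costs are unchanged, and each surviving end keeps its kind.*

**Proof.** Choose a value for each node of $Y$. For each true OR-node in $Y$, also choose a parent and clamp it to 1. This settles the OR constraints of $Y$. An AND constraint involving $Y$ becomes a clamp, holds automatically, or rules out the choice. If an OR-node outside $Y$ has a true parent in $Y$, delete its incoming edges and relabel it AND. Finally delete $Y$, discarding choices that contradict a clamp on $Y$. □

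We call this *eliminating* $Y$. Our goal is to reach the following structure.

**Definition 2.6.** A set $K\subseteq V$ is a *core* if every component of $G-K$ has at most two neighbors. These components are its *pockets*. For distinct $u,v\in K$, the *link* $uv$ consists of the edge between $u$ and $v$, if any, and the pockets with neighborhood $\{u,v\}$, together with their incident edges.

The core is *conjunctive* if, for each $v\in K$, at most one link has a choice end at $v$. It is *disjunctive* if, for each $v\in K$, at most one link has a plain end at $v$. In either case it is *pure*.

The empty set is a pure core, and a pure core stays pure when edges are deleted. The two kinds correspond to the two building blocks in Yannakakis's decomposition of matrices without odd cycles [22].

To find a pure core, we follow the part of the graph that holds most of the odd-cycles. This is a haven in the sense of Seymour and Thomas [20].

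**Notation.** Fix $k\ge1$ with $\nu(G)\le k$. A node set is *heavy* if it contains a connected subgraph with more than $k/2$ disjoint odd-cycles. Any two heavy sets meet. The following terms refer to an induced subgraph $\Gamma$ of $G$.

- If $\Gamma-S$ is heavy, $\beta(S)$ or $\beta_\Gamma(S)$ is its unique heavy component.
- $\Gamma$ is *$m$-robust* if $\beta(S)$ exists whenever $|S|\le m$.
- $S$ *shields* $X$ if $\beta(S)$ exists and misses $X$.
- The *rank* $\operatorname{rk}(X)$ is the least size of a set shielding $X$, or $\infty$ if there is none. $X$ is *free* if $\operatorname{rk}(X)=|X|$.
- A *front* of $X$ is a smallest set $S$ shielding $X$, chosen among these to minimize $|\beta(S)|$.

The set $\beta(S)$ shrinks as $S$ grows. Since it is connected and meets every heavy set,

$$\beta(S)\subseteq D\quad\text{whenever } D\subseteq V(\Gamma)\text{ is heavy and } N_\Gamma(D)\subseteq S.\tag{3}$$

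When $\Gamma$ is $(|S|+|T|)$-robust, put

$$S\wedge T=(S\cap T)\cup(S\cap\beta(T))\cup(T\cap\beta(S)),\qquad S\vee T=(S\cup T)\setminus(\beta(S)\cup\beta(T)).$$

These sets contain the neighborhoods of $\beta(S)\cap\beta(T)$ and $\beta(S)\cup\beta(T)$, respectively. Both of the latter contain $\beta(S\cup T)$ and so are heavy. Counting nodes and using (3), we get

$$|S\wedge T|+|S\vee T|=|S|+|T|,\quad \beta(S\wedge T)\subseteq\beta(S)\cap\beta(T),\quad \beta(S\vee T)\subseteq\beta(S)\cup\beta(T).\tag{4}$$

**Lemma 2.7.** *Let $\Gamma$ be $(2m+1)$-robust.*

1. *If $\operatorname{rk}(X)\le m$, then $\operatorname{rk}(X+v)\le\operatorname{rk}(X)+1$. Equality holds if $v\in\beta(S)$ for a front $S$ of $X$.*
2. *If $|X|\le m$, then $\operatorname{rk}(X)\le|X|$. If such an $X$ is free, so are its subsets.*
3. *Two free sets of the same size $t\le m$ are joined by $t$ disjoint paths.*

**Proof.** Let $S$ be a front of $X$. Then $S+v$ shields $X+v$. Suppose that $v\in\beta(S)$ and that $T$ shields $X+v$ with $|T|\le|S|$. By (4), $S\vee T$ shields $X$, so $|S\wedge T|\le|S|$. Also $\beta(S\wedge T)\subseteq\beta(S)\setminus\{v\}$, contrary to the choice of $S$. This proves the first part. The second follows by adding one node at a time, since $\operatorname{rk}(\emptyset)=0$.

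If the third fails, Menger's theorem gives a set $S$ of fewer than $t$ nodes separating the two sets. Then $\beta(S)$ misses one of them, which therefore is not free. □

The next lemma handles all nearly smallest shielding sets at once.

**Lemma 2.8.** *Let $S$ be a front of $X$, let $m=|S|$ and $j\ge0$, and let $\Gamma$ be $(2^{j+1}m+j+1)$-robust. There is a set $Y$ with $|Y|\le2^jm$ and $\beta(Y)\subseteq\beta(S)$ such that $|T\cap\beta(Y)|\le j$ whenever $T$ shields $X$ and $|T|\le m+j$.*

**Proof.** Since $S$ is smallest, each $u\in S$ has a neighbor in $\beta(S)$. Fix one and call it $u'$.

Given $T$, put $T'=S\wedge T$. By (4), $|T'|\le m+j$ and $\beta(T')\subseteq\beta(S)$. Moreover, $T'$ contains $T\cap\beta(S)$. If $S\subseteq T'$, then $|T\cap\beta(S)|\le j$, which suffices. Otherwise take $u\in S\setminus T'$. It lies in neither $T'$ nor $\beta(T')$, so $u'\notin\beta(T')$. Hence $T'$ shields $X+u'$, which has rank $m+1$ by Lemma 2.7. For $j=0$ this second case is impossible, and $Y=S$ works.

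For $j\ge1$, let

$$X_1=(V(\Gamma)\setminus\beta(S))\cup\{u':u\in S\}.$$

It is shielded by $S\cup\{u':u\in S\}$, so it has a front $S_1$ with $|S_1|\le2m$. Obtain $Y$ by induction from $X_1$, $S_1$ and $j-1$. Then $|Y|\le2^jm$ and $\beta(Y)\subseteq\beta(S_1)\subseteq\beta(S)$.

In the second case above, $S_1\vee T'$ shields $X+u'$ and so has at least $m+1$ nodes. Thus $S_1\wedge T'$ has at most $|S_1|+j-1$ nodes. It shields $X_1$ and contains $T\cap\beta(Y)$. By the choice of $Y$, we get $|T\cap\beta(Y)|\le j-1$. □

A *claw* is a node, its *center*, together with edges to three distinct *leaves*. It has *choice type* if at least two of its ends at the center are choice ends, and *plain type* otherwise.

Suppose two nodes are joined by three internally disjoint paths, and the claws so formed at the two nodes have different types. Then one of the three resulting cycles is odd. Indeed, an interior node of a path is completed on zero or two of the cycles. The center of plain type is completed on none, and the center of choice type on one or three.

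Intuitively, then, a well-connected region with few disjoint odd-cycles cannot hold many claws of both types. The proof below uses the path argument of [3] and the short-cycle argument of Erdős and Pósa [9]. Its packing of claws is related to the spider packing of Marx and Wollan [17].

**Theorem 2.9.** *If $\nu(G)\le k$, where $k\ge1$, there is a set $Y$ of $O(k\log 2k)$ nodes such that $G-Y$ has a pure core $K$ whose pockets each have at most $k/2$ disjoint odd-cycles. Given $Y$, a list of $O(n^3)$ sets which includes $K$ can be computed in polynomial time.*

**Proof.** Let $s\ge2$ be the least integer with $s\ge36k\lceil\log_2s\rceil$. Then $s=O(k\log2k)$. If $G-Y$ is not heavy for some $Y$ with $|Y|\le400s$, take $K=\emptyset$. We may therefore assume that $G$ is $400s$-robust.

Grow a path $v_1,v_2,\dots$, always taking $v_{i+1}$ in $\beta(\{v_1,\dots,v_i\})$. As long as this set exists, it is a component of $\beta(\{v_1,\dots,v_{i-1}\})-v_i$ and so contains a neighbor of $v_i$. The final path has infinite rank. By Lemma 2.7, some initial segment $Q$ has rank exactly $36s+4$.

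Let $S_Q$ be a front of $Q$, and put $\Gamma=G-Q$. Since $\beta_G(S_Q\cup T)$ misses $Q\cup T$, the graph $\Gamma$ is $(364s-4)$-robust. This is enough for all uses of Lemmas 2.7 and 2.8 below, even after $3s$ more nodes are deleted.

**Claim.** *There are $18s+2$ disjoint edges from $Q$ to a set that is free in $\Gamma$.*

Suppose we have fewer, joining $Q'\subseteq Q$ to a free set $L$. Let $S$ be a front of $L$ in $\Gamma$. If a node of $Q\setminus Q'$ has a neighbor in $\beta_\Gamma(S)$, Lemma 2.7 lets us add that edge. Otherwise, by (3), $S\cup Q'$ shields $Q$ in $G$. This is impossible, as $|S\cup Q'|=2|L|<36s+4$.

At least $18s$ of these edges start at interior nodes of $Q$, where each forms a claw with two edges of $Q$. Keep $9s$ whose claws have the same type. Call this type I and the other type II. Cut $Q$ into $s$ disjoint subpaths carrying nine kept edges each. A subpath with its nine edges is a *comb*. Let $L_0$ be the set of ends of the kept edges in $\Gamma$. It is free in $\Gamma$.

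Now choose a maximal family of at most $3s$ disjoint type II claws in $\Gamma-L_0$, subject to the following condition. If $Z$ is the set of their centers, and $L$ consists of $L_0$ and their leaves, then $L$ is free in $\Gamma'=\Gamma-Z$.

**Claim.** *The family has fewer than $3s$ claws.*

Otherwise Lemma 2.7 joins the $9s$ leaves to $L_0$ by disjoint paths in $\Gamma'$, which we call *legs*. Each claw is attached to combs by three legs, and each comb receives nine legs.

Let $g=2\lceil\log_2s\rceil$. Take any $2s$ of the claws and process them in turn, building a graph $F$ on the combs. If two combs of the current claw are at distance at least $g$ in $F$, add one edge between two such combs to represent the claw. Then $F$ never has a cycle of length at most $g$. A graph with $2s$ edges on at most $s$ nodes has a subgraph of minimum degree three, and hence has such a cycle. So some claw, with center $v$, adds no edge. Its combs lie in a connected subgraph of $F$ with at most $2g$ nodes.

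Replace each node of this subgraph by its comb, and each edge by the path through the corresponding claw and two of its legs. Add the three legs belonging to $v$. We obtain a connected subgraph of $G-v$ in which the three leaves of $v$ have degree one. Every node of degree greater than two has degree three and is the center of a type I claw. A minimal tree joining the three leaves therefore branches at a type I claw. Together with the type II claw at $v$, it contains an odd-cycle.

Discard the at most $2g$ combs used and the at most $18g$ claws attached to them, and repeat. Since $18gk\le s$, at least $2s$ claws remain after $k$ rounds. We obtain $k+1$ disjoint odd-cycles, a contradiction.

Apply Lemma 2.8 to $L$ in $\Gamma'$ with $j=3$. As $|L|\le18s$, it gives a set $Y'$ of at most $144s$ nodes. Put

$$Y=S_Q\cup Z\cup Y',\qquad \Lambda=G[\beta_G(Y)].$$

Then $|Y|\le185s$, so $\Lambda$ is $215s$-robust. It is connected and heavy and misses $Q\cup Z\cup Y'$. Hence it lies in $\beta_{\Gamma'}(Y')$, and in particular it misses $L$.

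**Claim.** *If a type II claw in $\Lambda$ has center $v$, its leaves have rank at most two in $\Lambda-v$.*

The claw cannot be added to our family. So $L$ and the three leaves are shielded in $\Gamma'-v$ by a set $T_0$ of at most $|L|+2$ nodes. Then $T=T_0+v$ shields $L$ in $\Gamma'$. By the choice of $Y'$, at most three nodes of $T$ lie in $\Lambda$, and $v$ is one of them. The heavy component of $\Lambda-T$ lies in $\beta_{\Gamma'}(T)$, so it misses the leaves. This proves the claim.

We now work in $\Lambda$. Let $K$ be the set of nodes that lie in $S\cup\beta(S)$ for every $S$ with $|S|\le2$.

**Claim.** *$K$ is a core of $G-Y$, and none of its pockets is heavy.*

Call a connected set $P$ in $\Lambda$ *small* if it is not heavy and $|N(P)|\le2$. The nodes of $\Lambda-K$ are exactly those lying in small sets. Let $P$ be a maximal small set, and suppose some $u\in N(P)$ lies in a small set $P'$.

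If $N(P')$ misses $P$, then $P+u\subseteq P'$, contradicting maximality. Otherwise each of $P,P'$ contains a neighbor of the other, so the connected set $P\cup P'$ has at most two neighbors. It is not heavy, because it misses $\beta(N(P)\cup N(P'))$. This again contradicts maximality.

Hence $N(P)\subseteq K$, and the components of $\Lambda-K$ are small. The components of $G-Y$ other than $\Lambda$ are not heavy and have no neighbors in $G-Y$.

**Claim.** *$K$ is pure.*

Consider the kind of end that is in the majority at the center of a type II claw. Suppose edges $va_1$ and $va_2$, in different links $vu_1$ and $vu_2$, both have this kind of end at $v\in K$. The two links contain disjoint paths from $a_1$ to $u_1$ and from $a_2$ to $u_2$ avoiding $v$. Any node $w$ misses one of these paths. That path ends in $K$, so it lies in $\beta(\{v,w\})$. Thus $\{a_1,a_2\}$ has rank two in $\Lambda-v$.

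Let $S$ be a front of this pair in $\Lambda-v$. Since $v\in K$, we have $v\in\beta_\Lambda(S)$. So $v$ has a neighbor $a_3$ in $\beta_\Lambda(S+v)$. By Lemma 2.7, $\{a_1,a_2,a_3\}$ has rank three in $\Lambda-v$. But these are the leaves of a type II claw, a contradiction.

Finally, $|K|\ge3$ because $\Lambda-K$ is not heavy. Any three nodes of $K$ determine it: a node belongs to $K$ exactly when, for every $S$ with $|S|\le2$, it lies in $S$ or is connected in $G-Y-S$ to one of the three. We list the empty set and the sets so determined by all triples. □

A conjunctive core will lead to the following problem.

**Definition 2.10.** A *signed problem* consists of a graph $H$ on a node set $U$, edge signs $\sigma_{uv}\in\{\pm1\}$, rational edge weights $w_{uv}>0$, and $b\in\mathbb Q^U$. Orient the edges arbitrarily and put

$$\delta_{uv}(z)=z_u-\sigma_{uv}z_v,\qquad f(z)=b\cdot z+\sum_{uv}w_{uv}|\delta_{uv}(z)|.$$

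The task is to minimize $f$ over $\{\pm1\}^U$. A vector $x\in\{\pm1\}^U$ *violates* $uv$ if $\delta_{uv}(x)\ne0$. A cycle of $H$ is *odd* if it has an odd number of negative edges, and $\nu(H)$ is the largest number of disjoint odd-cycles.

Consider the usual odd-cycle relaxation, rescaled and without bounds on the variables:

$$\lambda=\min\Big\{b\cdot z+w\cdot y:\ y_{uv}\ge|\delta_{uv}(z)|\text{ for all edges},\ \sum_{uv\in C}y_{uv}\ge1\text{ for all odd-cycles } C\Big\}.\tag{5}$$

We round it using exponentially distributed radii, as in Bartal [2]. Rewriting the objective as a nonnegative cost on slacks is a device also used in [11].

**Lemma 2.11.** *Suppose $f\ge0$ on $\mathbb R^U$ and $\nu(H)\le k$, where $k\ge1$. Then some $x\in\{\pm1\}^U$ has $f(x)\le\gamma_k\lambda$, where $\gamma_k=5376\lceil\log_2 4k\rceil$.*

**Proof.** Let $(z,y)$ be optimal in (5), and regard $y$ as edge lengths. Obtain $H'$ by deleting the edges longer than $1/7$. Put $\rho=7\ln4k$.

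We partition $U$ into clusters in rounds. Let $R$ be the set of unassigned nodes at the start of a round. If $H'[R]$ has no odd-cycle, $R$ is the last cluster. Otherwise take a shortest odd-cycle, of length $\ell\ge1$, and cover its nodes by two subpaths $P_1,P_2$ of length at most $\ell/2$. For $i=1,2$, draw an independent exponential radius of rate $\rho$. Form a cluster from the still unassigned nodes within this distance of $P_i$ in $H'[R]$.

The cycles of different rounds are disjoint, so at most $2k$ radii are drawn. Each exceeds $1/7$ with probability $1/(4k)$. Hence the event $\mathcal E$ that none does has probability at least $1/2$.

**Claim.** *On $\mathcal E$, no cluster contains an odd-cycle of $H'$.*

The nodes within distance $1/7$ of $P_i$ in $H'[R]$ are spanned by a tree made of $P_i$ and shortest paths to it. Each fundamental cycle has length at most $\ell/2+3/7<\ell$, so it is even. In a signed graph this makes every cycle on these nodes even.

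Let $d_v$ be the minimum of $1/7$ and the distance in $H'$ from $v$ to the nodes outside its cluster.

**Claim.** *$\Pr[d_v\le t\mid\mathcal E]\le4\rho t$ for all $t\ge0$.*

We may assume $t<1/7$. Then $d_v\le t$ means that the ball $B$ of radius $t$ about $v$ in $H'$ is split between clusters. While all of $B$ is unassigned, its nodes are within distance $2t$ of each other in $H'[R]$. If $P_i$ is at distance $a$ from $B$, its cluster meets $B$ exactly when the radius is at least $a$. It contains $B$ when the radius is at least $a+2t$. As the exponential distribution is memoryless, the first cluster to meet $B$ splits it with probability at most $2\rho t$. Conditioning on $\mathcal E$ at most doubles this.

From now on, condition on $\mathcal E$. By the first claim, there are signs $\varepsilon_v$ with $\varepsilon_u=\sigma_{uv}\varepsilon_v$ on all edges of $H'$ inside clusters. Put $\varphi_v=\varepsilon_vd_v$. Then $|\delta_{uv}(\varphi)|\le2y_{uv}$ on every edge of $H$. Indeed, on an edge of $H'$ inside a cluster we have $|d_u-d_v|\le y_{uv}$, and on any other edge we have $d_u,d_v\le y_{uv}$.

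Draw $\eta$ independently and uniformly from $[1/2,1]$, and put $\psi=2z+\eta\varphi$.

**Claim.** *$\Pr[|\psi_v|\le t]\le96\rho t$ for all $t\ge0$.*

It suffices to treat $t>0$. Let $\zeta=2|z_v|$. The event implies $|\eta d_v-\zeta|\le t$. If $\zeta\le2t$, it requires $d_v\le6t$, which has probability at most $24\rho t$. If $\zeta>2t$, it requires $\zeta/2\le d_v\le3\zeta$, which has probability at most $12\rho\zeta$. Given such a $d_v$, it confines $\eta$ to an interval of length at most $4t/\zeta$, which has probability at most $8t/\zeta$. The claim follows.

In particular, $x=\operatorname{sign}(\psi)$ lies in $\{\pm1\}^U$ almost surely. If $\delta_{uv}(x)=\pm2$, then $\psi_u$ and $\sigma_{uv}\psi_v$ have opposite signs, and

$$|\psi_u|\le\pm\delta_{uv}(\psi)\le2\big(y_{uv}\pm\delta_{uv}(z)\big).$$

The quantity $|\delta_{uv}(x)|\pm\delta_{uv}(x)$ equals 4 in this event and 0 otherwise. So for either sign,

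$$\mathbb E\big[|\delta_{uv}(x)|\pm\delta_{uv}(x)\big]\le768\rho\,\big(y_{uv}\pm\delta_{uv}(z)\big).\tag{6}$$

Since $f\ge0=f(0)$, zero is a subgradient of $f$ at the origin. Hence there are $\theta_{uv}\in[-w_{uv},w_{uv}]$ with $b\cdot z'=\sum\theta_{uv}\delta_{uv}(z')$ for all $z'$. The objective of (5) is therefore identically

$$\sum_{uv}\Big(\frac{w_{uv}+\theta_{uv}}2\big(y_{uv}+\delta_{uv}(z)\big)+\frac{w_{uv}-\theta_{uv}}2\big(y_{uv}-\delta_{uv}(z)\big)\Big).$$

The coefficients are nonnegative, and the value at $(x,|\delta(x)|)$ is $f(x)$. By (6), $\mathbb E f(x)\le768\rho\lambda\le\gamma_k\lambda$. □

We turn this estimate into an exact algorithm. The idea is Karger's for minimum cuts [15]: some member of a large fractional packing is crossed only a few times by an optimal solution. The preprocessing is the persistency property of [14], whose short proof we include.

**Proposition 2.12.** *There is a deterministic algorithm which, given a signed problem on at most $n$ nodes and $k\ge1$, returns an optimal solution or reports failure. It does not fail if $\nu(H)\le k$. Its running time is $n^{O(k\log2k)}$ times a fixed polynomial in the input length.*

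**Proof.** Let $\tau_t(z)$ have entry $\operatorname{sign}(z_v)$ where $|z_v|>t$, and 0 elsewhere. Term by term,

$$f(z)=\int_0^\infty f(\tau_t(z))\,dt.$$

So if $z$ minimizes $f$ on $[-1,1]^U$, then so does $a=\operatorname{sign}(z)$. Given $x\in\{\pm1\}^U$, let $x'$ agree with $a$ on its support and with $x$ elsewhere. As $f$ is convex and positively homogeneous,

$$f(x')+2f(\tau_1(2a+x))=f(2a+x)\le2f(a)+f(x).$$

The minimality of $a$ gives $f(x')\le f(x)$.

Thus, whenever $f$ has a nonzero minimizer on the cube, we may fix the variables in its support. We find one, if it exists, by solving the linear programs with one coordinate set to $\pm1$. Fixing a variable deletes its node and changes only $b$ and an additive constant. Repeat this as long as possible, and stop if no nodes remain.

Now $f(z)>0$ for all $z\ne0$. There is an odd-cycle, since otherwise some $x$ would violate no edge and we would have $f(x)+f(-x)=0$. If the recursion below has reached $k=0$, report failure. Also $\lambda>0$, since value zero in (5) would force $z=0$ and then $y=0$.

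The constraints of (5) can be separated by finding a shortest odd-cycle. The ellipsoid method therefore gives $\lambda$ and a basic optimal dual solution in polynomial time [13, Section 6.5]. Its cycle multipliers $\mu_C\ge0$ sum to $\lambda$, and $O(n^2)$ of them are positive. Dual feasibility gives, for every $x\in\{\pm1\}^U$,

$$f(x)\ge\sum_C\mu_C\sum_{uv\in C}|\delta_{uv}(x)|.$$

Hence every $x$ with $f(x)\le\gamma_k\lambda$ violates at most $\gamma_k$ edges of some $C$ with $\mu_C>0$.

For each such $C$, try all $n^{O(\gamma_k)}$ assignments to its nodes that violate at most $\gamma_k$ of its edges. For each assignment, recurse on $H-V(C)$ with $k-1$. If no call fails and the best value found is at most $\gamma_k\lambda$, return the best solution. It is optimal by the preceding paragraph. Otherwise report failure.

If $\nu(H)\le k$, then $\nu(H-V(C))\le k-1$. Induction and Lemma 2.11 then exclude failure. The recursion has depth at most $k$, which gives the time bound. □

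We return to WAODAGs.

**Lemma 2.13.** *Given a pure core $K$, we can solve $W$ in polynomial time with the help of:*

1. *solutions to $O(n^3)$ WAODAGs, each on a subgraph of one pocket, with costs and kinds of ends unchanged;*
2. *a solution to at most one signed problem, of size $\|W\|^{O(1)}$, on a graph $H$ with node set $K$ and $\nu(H)\le\nu(G)$.*

**Proof.** Pockets without neighbors are solved separately. We group the rest of the graph into *parts*. Each link $uv$ is a part, with *terminals* $u,v$.

The *home* of $v\in K$ is the link with a choice end at $v$ in the conjunctive case, and the link with a plain end at $v$ in the disjunctive case. If there is no such link, the home is a new part whose only terminal is $v$. Add to the home of $v$ all pockets whose only neighbor is $v$.

*Case (1): $K$ is disjunctive.* Assign each core node to its home, so that the parts partition the nodes. Every edge with a plain end at a core node belongs to the home of that node. Consequently, every constraint has all its nodes in one part, except possibly the OR constraints of core nodes. A part can contain a witness for the OR constraint of $v\in K$ only if $v$ is one of its terminals.

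Let $J$ be a set of OR-nodes among the terminals of a part. Consider the assignments to the part that satisfy its clamps and its constraints, other than OR constraints of core nodes. Let $g(J)$ be the least cost of such an assignment that supplies a witness for each node of $J$, or $\infty$ if there is none. To compute $g(J)$, try all values of the core nodes in the part and all choices of witnesses. Each of these $O(n^2)$ choices leaves independent problems on the pockets, as in Lemma 2.5.

It remains to allot each core OR-node to one part of which it is a terminal, minimizing the sum of the resulting values $g(J)$. If some $g(\emptyset)$ is infinite, there is no explanation. Otherwise form a graph on the core OR-nodes and one new node $t$ for each part. A part contributes the edges

$$ut,\quad vt,\quad uv\qquad\text{with weights}\qquad g(\{u\})-g(\emptyset),\quad g(\{v\})-g(\emptyset),\quad g(\{u,v\})-g(\emptyset),$$

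whenever these are defined and finite. A matching contains at most one edge from each part. So the allotments of finite cost are exactly the matchings covering all core OR-nodes. A cheapest such matching can be found in polynomial time [8].

*Case (2): $K$ is conjunctive.* Assign each AND constraint to the part containing its edge. Assign the OR constraint of a pocket node to its part, and that of a core node to its home. Each constraint then involves only the pockets and terminals of its part.

For a part with terminals $u,v$, let $g(i,j)$ be the least cost of its pocket nodes when $e(u)=i$ and $e(v)=j$, subject to their clamps and the constraints of the part. It is computed by eliminating $u,v$ within the part. Parts with one terminal are treated in the same way. They give functions of one variable, as do the costs and clamps of core nodes. We must minimize the sum of all these functions.

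Put $g_==g(0,0)+g(1,1)$ and $g_{\ne}=g(0,1)+g(1,0)$. If these are equal, $g$ is a sum of functions of one variable. This includes the case where both are infinite, since a whole row or column of $g$ is then infinite. Otherwise put an edge $uv$ in $H$, with $\sigma_{uv}=1$ if $g_=<g_{\ne}$ and $\sigma_{uv}=-1$ if $g_=>g_{\ne}$.

Now replace $\infty$ by a sufficiently large number of polynomial length, and substitute $x=2e-1$. On $\{\pm1\}^2$, the function $g$ of an edge becomes an affine function plus $\frac14|g_=-g_{\ne}|\,|x_u-\sigma_{uv}x_v|$. We have obtained a signed problem.

**Claim.** *For each edge $uv$ of $H$, the link $uv$ contains a path from $u$ to $v$ that is odd exactly when $\sigma_{uv}=-1$.*

Let $e,e'$ be optimal assignments to the part for the two entries in the smaller of the original sums $g_=,g_{\ne}$. Let $X$ be the set on which they differ, so that $u,v\in X$.

For each constraint without a common witness, choose one witness for $e$ and one for $e'$. Both lie in $X$. If the node $q$ on the left-hand side is false in one of the assignments, choose $q$ as the witness there. The two witnesses are then $q$ and a parent, and they have the same value under $e$. Mark the edge between them. Otherwise $q$ is an OR-node outside $X$, and the witnesses are two parents with different values under $e$. Mark the two edges joining them to $q$.

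Exchange $e$ and $e'$ on the nodes reachable from $u$ by marked edges. Both new assignments are feasible, because the two chosen witnesses of a constraint are either both exchanged or both left alone. The total cost is unchanged. If $v$ were not reached, the larger of $g_=,g_{\ne}$ would be at most the smaller. So there is a marked path from $u$ to $v$, and it necessarily lies in the link.

A node of $X$ has at most one marked choice end. Hence the completed nodes of the path are exactly its nodes outside $X$. Between consecutive nodes of $X$ on the path, the value of $e$ changes exactly when a completed node is passed. Thus the path is odd exactly when $e(u)\ne e(v)$, which proves the claim.

Replace the edges of a cycle of $H$ by these paths. Since $K$ is conjunctive, no core node is completed on the resulting cycle of $G$, so parity is preserved. Disjoint cycles stay disjoint. Therefore $\nu(H)\le\nu(G)$. □

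We can now prove the main theorem.

**Theorem 2.14.** *There is a deterministic algorithm which solves every WAODAG $W$. If $\nu(G)\le k$, where $k\ge2$, it runs in time $n^{O(k\log k)}\|W\|^{O(1)}$. The implied constants are absolute, and $k$ need not be given.*

**Proof.** We define a procedure $\mathrm{Solve}(W,k)$ which either solves $W$ or reports failure.

For $k=0$, compute an optimal vertex of the linear relaxation. If the relaxation is infeasible, or this vertex is integral, we are done. Otherwise report failure.

For $k\ge1$, let $s$ be as in the proof of Theorem 2.9. Try every $Y$ with $|Y|\le400s$, and every set $K$ on its list that is a pure core of $G-Y$. Eliminate $Y$ and apply Lemma 2.13 to each resulting WAODAG. Use $\mathrm{Solve}(\cdot,\lfloor k/2\rfloor)$ for the pockets, and Proposition 2.12 with parameter $k$ for the signed problem. If for some pair $(Y,K)$ no call fails, then $W$ has been solved. Otherwise report failure.

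An answer, when given, is correct. If $\nu(G)\le k$, the procedure does not fail. For $k=0$ this is Proposition 2.4. For $k\ge1$, the pair from Theorem 2.9 succeeds, by induction and Proposition 2.12.

The running time satisfies

$$T(k)\le n^{O(k\log2k)}\big(T(\lfloor k/2\rfloor)+\|W\|^{O(1)}\big),\qquad T(0)=\|W\|^{O(1)}.$$

The exponents decrease geometrically and sum to $O(k\log2k)$. Run the procedure for $k=0,1,2,\dots$ until it succeeds. □

Many disjoint odd-cycles can also be tolerated if they are spread over a tree. The following is the odd-cycle-packing-treewidth of Choi, Gorsky, Kim, McFarland and Wiederrecht [5], with parity as in Definition 2.2.

**Definition 2.15.** $G$ has *odd width* at most $k$ if it has a tree decomposition with bags $B_t$, and sets $Y_t\subseteq B_t$, such that:

1. adjacent bags share at most $k$ nodes;
2. $|Y_t|+\nu(G[B_t\setminus Y_t])\le k$ for each $t$;
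3. for each $t$, every component of $G-B_t$ has at most one neighbor in $B_t\setminus Y_t$.

Using one bag shows that the odd width is at most $\nu(G)$. Taking $Y_t=B_t$ shows that it is at most the treewidth plus one. The vertex cover instances of [5] also have bounded odd width: put the OR-node of each edge in all bags containing both its ends.

**Theorem 2.16.** *A WAODAG of odd width at most $k$, where $k\ge2$, can be solved in time $n^{O(k\log k)}\|W\|^{O(1)}$. The decomposition need not be given.*

**Proof.** Call a connected set $P$ a *piece* if $|N(P)|\le k$. Give each node of $N(P)$ a value, and give some of the true OR-nodes among them one true parent each in $P$. The rules of Lemma 2.5 then leave a WAODAG on $P$, which we call an *instance* of $P$. There are $n^{O(k)}$ pieces and instances. If a piece $P'\subseteq P$ is cut off by eliminating further nodes of $P\setminus P'$, including all its neighbors there, what remains on $P'$ is an instance of $P'$.

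Process the pieces in order of size, and call a piece *done* once all its instances are solved. For a piece $P$, try every $Y\subseteq P$ with $|Y|\le k$. Eliminate $Y$ from each instance, and treat each component $R$ of $G[P]-Y$ separately. If $R$ is done, look up the answers. Otherwise try every root $r\in R$, as follows.

Call a subset of $R\setminus\{r\}$ *pendant* if it is a done piece with exactly one neighbor in $R$. Two pendant sets cannot each contain the neighbor of the other, since their union would then be all of $R$. It follows that two pendant sets which meet or are adjacent are nested. So the maximal pendant sets are disjoint and pairwise nonadjacent.

Let $P'$ be a maximal pendant set with neighbor $v$. Look up its optimal costs $g_0,g_1$ when $v$ is false or true, ignoring any OR constraint at $v$. Delete $P'$ and add $g_1-g_0$ to the cost of $v$. If $g_i$ is infinite, instead forbid the value $i$ by a clamp. If $v$ is currently an OR-node, also look up the least cost $g_2\ge g_1$ when $v$ is true and has a true parent in $P'$. When $g_2$ is finite, give $v$ a new parent, a hypothesis of cost $g_2-g_1$.

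These changes preserve the optimum up to a known constant, and create no cycles. Having made them for all maximal pendant sets, call $\mathrm{Solve}(\cdot,k)$. The piece $P$ is done if, for some $Y$, every component is either done or has a root for which no call fails. All recorded answers are correct, and there are $n^{O(k)}$ calls.

It remains to show that the components of $G$ become done. Root a decomposition of odd width at most $k$. Let $G_t$ be induced by the nodes that occur in $B_t$ or below it, but not in the parent bag. We show, from the leaves upward, that each component $P$ of $G_t$ becomes done.

By the first condition, $P$ is a piece. The components of $G[P]-B_t$ are components of graphs $G_{t'}$ for children $t'$ of $t$, so they become done. We may thus assume that $P$ meets $B_t$. These components are then smaller than $P$ and are processed earlier. Take $Y=Y_t\cap P$. A component $R$ missing $B_t$ is already done. For any other $R$, choose $r\in R\cap B_t$. By the third condition, all components of $R-B_t$ are pendant. Hence the surviving original nodes lie in $B_t\setminus Y_t$. By the second condition, no call fails. □

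The result extends beyond abduction. Call a cycle in the variable–clause incidence graph of a CNF formula *odd* if, at an odd number of its clauses, the two literals it uses have the same sign.

**Corollary 2.17.** *Consider a CNF formula with rational costs on the variables, in which each clause is either mandatory or has a nonnegative rational penalty for being false. If its incidence graph has at most $k$ disjoint odd-cycles, where $k\ge2$, we can find an assignment of least total cost, or show that none is feasible, in time $m^{O(k\log k)}$, where $m$ is the input length.*

**Proof.** Make each variable a hypothesis and each clause an OR-node. Clamp mandatory clauses to 1, and give the others the negative of their penalty as cost. A positive occurrence of a variable $p$ becomes an edge from $p$ to the clause.

For each negative occurrence, give the clause a new hypothesis $\bar p$ as a parent, and add an OR-node with parents $p,\bar p$, clamped to 1. Add a large constant to the costs of both $p$ and $\bar p$. If the mandatory clauses are satisfiable, a best explanation makes exactly one node of each such pair true and gives an optimal assignment. Otherwise no explanation makes exactly one node of each pair true.

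The graph obtained is a subdivision of the incidence graph. On a cycle, each clause and each negative occurrence contributes one completed node, so the two notions of parity agree. Apply Theorem 2.14. □

Finally, the exponent is optimal up to the factor $\log k$.

**Proposition 2.18.** *Unless the Exponential Time Hypothesis fails, there is no computable function $h$ such that all WAODAGs of unrestricted fan-in with $\nu(G)\le k$ can be solved in time $h(k)\|W\|^{o(k)}$. This holds even for costs in $\{0,1\}$.*

**Proof.** Consider a graph whose vertices are partitioned into $k$ classes. Under the hypothesis, no algorithm with such a running time decides whether it has a clique with one vertex in each class [7, Chapter 14].

Let $d$ be the maximum degree. Create a hypothesis of cost 1 for each edge. For each vertex, create an AND-node of cost 0 whose parents are its edges, together with enough private hypotheses of cost 1 to make $d$ parents. For each class, create an evidence OR-node of cost 0 whose parents are its vertices.

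Some best explanation selects exactly one vertex from each class. Its cost is $kd$ minus the number of edges among the selected vertices. The optimum is therefore $kd-\binom k2$ exactly when the clique exists. Every odd-cycle contains one of the $k$ OR-nodes, so $\nu(G)\le k$. □

## 3. Conclusion

Parity-balance is the first level of a hierarchy of polynomial classes. Cost-based abduction is polynomially solvable for every fixed number of disjoint odd-cycles, and more generally for every fixed odd width. With few disjoint odd-cycles, a small amount of branching separates the two types of claw. One type leads to matching. The other leads to a signed problem, in which an optimal solution can be guessed on one odd-cycle at a time.

Several questions remain. There is a factor $\log k$ between our upper and lower bounds on the exponent. The lower bound uses large fan-in, so it leaves open whether binary WAODAGs are fixed-parameter tractable in $k$. We have not shown our algorithm to be strongly polynomial, as that of [11] is. Lastly, bounded subdeterminants neither imply nor follow from a bound on $\nu$, and we have not settled the question in [10] about three-literal clauses with bounded subdeterminants.
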